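# How Flat Must the Leader Be?

Claude

*Autonomous unpublished manuscript*

**Abstract**

The flattened maximum likelihood (ML) strategy of Kotłowski, Grünwald and de Rooij attains log loss regret $(k/2)\log n+O(1)$ for a $k$-parameter exponential family by predicting just outside the model. We determine how far outside one has to go, and what it costs to go less far.

We consider regular exponential families, and bounded sequences whose ML estimates eventually stay in a fixed open set with compact closure in the parameter space. For every $r>0$, we find the best worst-case coefficient of $\log n$ among strategies whose $t$-th prediction lies within Hellinger distance $r/t$ of the model. It is attained by replacing the quadratic in the flattening factor with the maximum of that quadratic and an affine function. The flattened leader itself is extremal: no strategy with regret $(k/2+o(1))\log n$ has a smaller leading constant in its worst-case accumulated distance from the model.

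For i.i.d. data with mean in the parameter space, we also show that the flattened leader has regret $(k/2)\log n+O(1)$ almost surely if and only if the variance is finite.

## 1 Introduction

A forecaster sees outcomes $x_1,x_2,\ldots$ in turn. Before round $t$ it announces a density $Q_t$, and it then pays $-\log Q_t(x_t)$. Its *regret* is the amount by which its total loss exceeds that of the best element of a model $\mathcal M$. For a $k$-parameter exponential family, with the ML estimate kept away from the boundary, the optimal regret is $(k/2)\log n+O(1)$ (Grünwald, 2007).

The simplest strategy follows the leader, predicting with the element of $\mathcal M$ that fits the past best. When the model is wrong, its regret can have a larger coefficient than $k/2$ (Grünwald & de Rooij, 2005), and changing the estimator does not help (Grünwald & Kotłowski, 2010). Kotłowski, Grünwald and de Rooij (2010) repaired this by multiplying the leader's density by a quadratic factor of size $1+O(1/t)$. The resulting *flattened leader* has optimal regret on bounded sequences whose ML estimates avoid the boundary, and almost surely on i.i.d. data with four moments and mean in the parameter space.

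These results leave open whether a smaller correction would do, and what can be achieved between no correction and the full one. We answer both questions for the same class of bounded sequences. Call a strategy *$r$-close* if $Q_t$ is always within Hellinger distance $r/t$ of $\mathcal M$. Theorem 13 shows that, for $r>0$, the best worst-case coefficient of $\log n$ among such strategies is

$$
\sup_{\mu}\ \max_{P:\,E_PX=\mu}\Big\{\tfrac12\operatorname{tr}\big(I(\mu)\operatorname{Cov}_PX\big)-r\sqrt{\chi^2(P\|P_\mu)}\Big\}.
$$

Here $\mu$ ranges over the open set to which the ML estimates are confined, and $I$ is the Fisher information. The optimal strategy keeps the quadratic factor intact for outlying outcomes and puts an affine floor under it. Simply shrinking the quadratic can be much worse. In the normal location model, any shrinking makes the worst-case coefficient infinite, whereas the floor keeps it finite for every $r>0$.

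The coefficient reaches $k/2$ exactly when $r$ reaches $\sup_\mu\gamma(\mu)$, where $\gamma$ measures the curvature of the model. The flattened leader stays within $\gamma/t+O(t^{-2})$ of $\mathcal M$. Theorem 14 shows that this constant cannot be improved, even by a strategy that distributes its departures from the model over time as it likes. The four-moment assumption, on the other hand, can be improved: two moments are necessary and sufficient (Theorem 16).

**Related Work** The closest lower bound is that of Grünwald and Kotłowski (2010). It concerns expected redundancy, $k=1$, and predictions inside the model. Theorem 12 gives an almost sure bound, for sources with bounded support, that covers every $k$ and predictions outside the model. Hao and Grünwald (2024) obtain the trace coefficient in expectation for the multivariate ML strategy. Kotłowski and Grünwald (2011) analyze that strategy on individual sequences, and show that sequential normalized ML has optimal regret without boundedness. Marsden, Duchi and Valiant (2021) and Mourtada and Gaïffas (2022) study the advantage of improper over proper prediction under misspecification. To our knowledge, the regret has not been determined as a function of the permitted distance from the model.

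The curvature behind $\gamma$ is known. Komaki (1996) identified the corresponding direction as the best orthogonal shift of a plug-in density for expected risk in a correctly specified model; see also (Corcuera & Giummolè, 1999). Our lower bound uses a conjugate prior as the adversary, in the manner of Vovk (2001). The passage from a Bayes mixture to almost every source follows Dawid (1984).

Section 2 fixes notation. Section 3 constructs the optimal $r$-close strategy, and Section 4 proves the lower bounds. Section 5 gives examples, Section 6 treats unbounded outcomes, and Section 7 concludes.

## 2 Notation and Definitions

Let $h$ be a measure on $\mathbb R^k$ with support $\mathcal X$. The model $\mathcal M$ consists of the densities $\exp(\eta\cdot x-\psi(\eta))$ with respect to $h$. We assume throughout that it is *regular*: the set where $\psi$ is finite is nonempty and open, and $\mathcal X$ lies in no hyperplane. The mean value space $\Theta$ is then the interior of the convex hull of $\mathcal X$ (Barndorff-Nielsen, 1978).

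For $\mu\in\Theta$, write $P_\mu$ for the element with mean $\mu$, $\eta(\mu)$ for its natural parameter, and $I(\mu)$ for the inverse of its covariance matrix. Expectation under $P_\mu$ is $E_\mu$, and the norm of $L^2(P_\mu)$ is $\|\cdot\|_\mu$. On compact subsets of $\Theta$, the matrix $I$ is smooth and uniformly positive definite, and $E_\mu e^{\delta|X|}$ is bounded for some $\delta>0$. The letters $c,C$ denote positive constants that may change between occurrences.

With $\Delta=\eta(\nu)-\eta(\mu)$ and $D$ the Kullback–Leibler divergence,

$$
\log\frac{P_\nu(x)}{P_\mu(x)}=\Delta\cdot(x-\mu)-D(\mu\|\nu).\tag{1}
$$

Hence, as $\Delta\to0$, uniformly for $\mu$ in a compact set,

$$
\sqrt{P_\nu/P_\mu}=1+\tfrac12\Delta\cdot(x-\mu)+O(|\Delta|^2)\quad\text{in }L^2(P_\mu).\tag{2}
$$

A *strategy* $Q$ assigns measurably to each history $x^{t-1}$ a density $Q_t$ with respect to $h$. Its regret is

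$$
\mathcal R_n(Q)=\sup_{\mu\in\Theta}\sum_{t=1}^n\log\frac{P_\mu(x_t)}{Q_t(x_t)}.
$$

The supremum is attained at $\hat\mu_n=n^{-1}\sum_{t\le n}x_t$ whenever $\hat\mu_n\in\Theta$.

**Definition 1 (Admissible sequences)** *Fix a nonempty open set $\Theta_0$ whose closure is a compact subset of $\Theta$. A sequence in $\mathcal X$ is a $\Theta_0$-sequence if $\hat\mu_t\in\Theta_0$ for all $t$ from some $t_0$ on. It is admissible if it is also bounded.*

The forecaster is not told the bound. For $\mu\in\Theta$, put

$$
q_\mu(x)=\tfrac12(x-\mu)^TI(\mu)(x-\mu),\qquad\text{so that}\quad E_\mu q_\mu=k/2.
$$

**Definition 2 (ML and flattened ML strategies; Kotłowski et al., 2010)** *Fix $x_0\in\Theta$ and $n_0>0$. Let $\tau_t=n_0+t$ and $m_t=(n_0x_0+\sum_{i=1}^tx_i)/\tau_t$. In round $t$, the strategies ML and FML predict, respectively,*

$$
P_{m_{t-1}}(x)\qquad\text{and}\qquad P_{m_{t-1}}(x)\,\frac{\tau_{t-1}+q_{m_{t-1}}(x)}{\tau_{t-1}+k/2}.
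$$

**Definition 3 (Distance from the model)** *For densities $F,G$, let $d(F,G)=2\|\sqrt F-\sqrt G\|_{L^2(h)}$ and $d(F,\mathcal M)=\inf_\nu d(F,P_\nu)$. For a strategy, write $d_t=d(Q_t,\mathcal M)$. The strategy is $r$-close if $d_t\le r/t$ for every $t$ and every history.*

The factor 2 makes the Hellinger distance agree locally with the Fisher metric. For $f\in L^2(P_\mu)$, let $f^\perp$ be $f$ minus its orthogonal projection onto the affine functions.

**Definition 4 (Curvature and trade-off function)** *For $\mu\in\Theta$ and $r>0$, let*

$$
\gamma(\mu)=\|q_\mu^\perp\|_\mu,\qquad V(\mu,r)=\inf\big\{E_\mu g:\ g\in L^2(P_\mu),\ g\ge q_\mu,\ \|g^\perp\|_\mu\le r\big\}.
$$

*Put $\gamma_0=\sup_{\mu\in\Theta_0}\gamma(\mu)$ and $V(r)=\sup_{\mu\in\Theta_0}V(\mu,r)$.*

For a distribution $P\ll h$ with mean $\mu\in\Theta$, we also write

$$
\kappa(P)=E_Pq_\mu=\tfrac12\operatorname{tr}\big(I(\mu)\operatorname{Cov}_PX\big),\qquad\chi(P)=\|dP/dP_\mu-1\|_\mu.
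$$

Since $P$ and $P_\mu$ have the same mean, $dP/dP_\mu-1$ is orthogonal to all affine functions.

Along a $\Theta_0$-sequence, all $m_t$ lie in a compact convex subset of $\Theta$. For $t\ge t_0$ this holds because $m_t$ lies between $x_0$ and a point of $\Theta_0$. For $t<t_0$ it holds because $m_t$ gives weight at least $n_0/\tau_{t_0}$ to the interior point $x_0$. This set, and the constants in the next proposition, depend on the sequence only through $t_0$ and a bound on the first $t_0$ outcomes. The decomposition is standard (Azoury & Warmuth, 2001).

**Proposition 5** *On a $\Theta_0$-sequence, put $z_t=x_t-m_{t-1}$ and $S_t=\tau_tD(m_t\|m_{t-1})$. Then $\mathcal R_n(\mathrm{ML})=\sum_{t\le n}S_t+O(1)$ for $n\ge t_0$, and*

$$
c\,\frac{|z_t|^2}{t}\le S_t\le C\,\frac{|z_t|^2}{t},\qquad\Big|S_t-\frac{q_{m_{t-1}}(x_t)}{\tau_t}\Big|\le C\,\frac{|z_t|^3}{t^2}.\tag{3}
$$

**Proof:** The affine function $\log(P_\mu/P_{m_{t-1}})$ takes the value $D(a\|m_{t-1})-D(a\|\mu)$ at $a\in\Theta$. Since $x_t=\tau_tm_t-\tau_{t-1}m_{t-1}$, its value at $x_t$ is

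$$
S_t+\tau_{t-1}D(m_{t-1}\|\mu)-\tau_tD(m_t\|\mu).
$$

Sum over $t$ with $\mu=\hat\mu_n$. The boundary terms are bounded, because convexity gives $0\le\tau_nD(m_n\|\hat\mu_n)\le n_0D(x_0\|\hat\mu_n)$. For (3), apply Taylor's theorem to $a\mapsto D(a\|m_{t-1})$, whose Hessian is $I(a)$, and use $m_t-m_{t-1}=z_t/\tau_t$. ■

## 3 The Floored ML Strategy achieves Regret $V(r)\log n$

We begin by solving the variational problem of Definition 4. Its solution gives the strategy, and its dual gives the worst-case data.

**Lemma 6** *Fix $r>0$.*

*(a) The infimum defining $V(\mu,r)$ is attained by $g_\mu=\max(q_\mu,A_\mu)$ for an affine function $A_\mu$. Moreover,*

$$
V(\mu,r)=\max\{\kappa(P)-r\chi(P):\ E_PX=\mu,\ \chi(P)<\infty\},
$$

*and some maximizer satisfies $dP/dP_\mu\le C(1+|x|^2)$.*

*(b) $V(\mu,r)\ge k/2$, with equality if and only if $r\ge\gamma(\mu)$.*

*(c) $V(\cdot,r)$ is locally Lipschitz, and the coefficients of $A_\mu$ can be chosen measurable and locally bounded in $\mu$.*

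**Proof:** (a) We drop the subscript $\mu$. If $g$ is feasible and $P$ has mean $\mu$ and density $p=dP/dP_\mu\in L^2(P_\mu)$, then

$$
\kappa(P)\le E[pg]=Eg+E[(p-1)g^\perp]\le Eg+r\chi(P).\tag{4}
$$

It suffices to find a pair giving equality. If $r\ge\gamma$, take $A=0$, $g=q$ and $P=P_\mu$.

Let $r<\gamma$. For $w>0$, minimize over affine $A$ the differentiable convex function

$$
wEA+\tfrac12E(q-A)_+^2.
$$

Since $q\ge0$, this is at least $wE|A|-2w^2$. As $E|A|$ is a norm on affine functions, a minimizer $A$ exists. Put $y=(q-A)_+$ and $g=A+y=\max(q,A)$.

The first-order condition says that $y-w$ is orthogonal to all affine functions. So $p=y/w$ is the density of a distribution with mean $\mu$, and $g^\perp=y-w=w(p-1)$. Also $g=q$ wherever $p>0$. Both inequalities in (4) are therefore equalities, provided that $\|y-w\|=r$.

It remains to choose $w$. Let $\mathcal C$ be the closed convex set of $f\in L^2(P_\mu)$ with $f=f^\perp$ and $f\ge-1$. Then $y-w\in w\mathcal C$, and for every $f\in w\mathcal C$,

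$$
E\big[(q-(y-w))(f-(y-w))\big]=-E\big[(A-q)_+(f+w)\big]\le0.\tag{5}
$$

Thus $y-w$ is the metric projection of $q$ onto $w\mathcal C$, which is $w$ times the projection of $q/w$ onto $\mathcal C$. Its norm $r(w)$ is consequently continuous in $w$.

The quadratic $q^\perp$ is bounded below. For $w\ge w_0:=-\min_{\mathbb R^k}q^\perp$, the projection is $q^\perp$ and $r(w)=\gamma$. On the other hand, (5) with $f=0$ gives, for every $N>0$,

$$
r(w)^2\le E[qy]\le Nw+\|q\mathbf 1_{\{q>N\}}\|\,(r(w)+w).
$$

Letting $w\to0$ and then $N\to\infty$ shows that $r(w)\to0$. So $r(w)=r$ for some $w\in(0,w_0)$.

(b) Every feasible $g$ has $Eg\ge Eq=k/2$, with equality only if $g=q$ almost everywhere. The infimum is attained, and $q$ is feasible exactly when $r\ge\gamma$.

(c) Let $K\subset\Theta$ be compact and convex. Choose $N$ with $\|(q_\mu-N)_+\|_\mu\le r/2$ on $K$. The function $\max(q_\mu,N)$ shows that

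$$
V(\mu,r)\le V(\mu,r/2)\le N+r/2\qquad(\mu\in K).\tag{6}
$$

The function $A$ from (a) is either zero or satisfies $E|A|\le Eg+Ey\le V(\mu,r)+w_0$. Since $w_0$ is continuous in $\mu$, the coefficients of $A$ are bounded on $K$, and $g_\mu\le C(1+|x|^2)$ there.

For $\mu,\nu\in K$, consider $g=g_\mu+q_\nu-q_\mu\ge q_\nu$. Both $E_\nu g$ and

$$
\|g^\perp\|_\nu^2=\operatorname{Var}_\nu g-\operatorname{Cov}_\nu(X,g)^TI(\nu)\operatorname{Cov}_\nu(X,g)
$$

have uniformly bounded derivatives in $\nu$. Hence $V(\nu,r+C|\mu-\nu|)\le V(\mu,r)+C|\mu-\nu|$. By (a), the function $V(\nu,\cdot)$ is convex and nonincreasing, so (6) bounds its slope on $[r,\infty)$ uniformly on $K$. This gives $V(\nu,r)\le V(\mu,r)+C|\mu-\nu|$.

Finally, the set of pairs $(\mu,A)$ for which $\max(q_\mu,A)$ is optimal is closed, by continuity of $V$. Taking the coefficient vector of least norm, with ties broken lexicographically, gives a measurable and locally bounded choice. ■

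The next lemma shows that only the non-affine part of a flattening factor counts towards the distance from the model.

**Lemma 7** *Uniformly for $\mu$ in a compact set, $0\le g\le C(1+|x|^2)$ and $s\ge n_0$,*

$$
d\Big(P_\mu\,\frac{s+g}{s+E_\mu g},\ \mathcal M\Big)\le\frac{\|g^\perp\|_\mu}{s}+O(s^{-2}).
$$

**Proof:** Since $d$ is bounded, we may take $s$ large. Write $g-E_\mu g=g^\perp+b\cdot(x-\mu)$. The inequality $|\sqrt{1+u}-1-u/2|\le u^2/2$, valid for $u\ge-1$, gives

$$
\sqrt{\frac{s+g}{s+E_\mu g}}=1+\frac{g^\perp+b\cdot(x-\mu)}{2s}+O(s^{-2})\quad\text{in }L^2(P_\mu).
$$

Subtract (2) with $\Delta=b/s$ and take norms. ■

**Definition 8 (Floored ML strategy)** *Fix $r>0$. In round $t$, with $m=m_{t-1}$, the strategy $Q^r$ predicts*

$$
Q^r_t(x)=P_m(x)\,\frac{s_t+\max\{q_m(x),A_m(x)\}}{s_t+V(m,r)},
$$

*where $s_t$ is the least number in $\tau_{t-1}+\{0,1,2,\ldots\}$ for which $d(Q^r_t,\mathcal M)\le r/t$.*

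This is a density by Lemma 6(a). Since $r/s+C/s^2\le r/t$ whenever $s\ge t+C/r$, Lemma 7 shows that $s_t$ exists and that $s_t=t+O(1)$ uniformly for $m$ in a compact set. The strategy is $r$-close by construction, and it does not depend on $\Theta_0$.

We state its regret bound in a form that also covers unbounded sequences. Let

$$
\Omega_n=\sum_{t=1}^n\min\Big\{\frac{|x_t|^4}{t^2},\ \frac{|x_t|^2}{t}\Big\}.
$$

**Theorem 9** *On every $\Theta_0$-sequence, for $n\ge t_0$,*

$$
\mathcal R_n(Q^r)\le\sum_{t=1}^n\frac{V(m_{t-1},r)}{t}+C\,\Omega_n+C.\tag{7}
$$

*On every admissible sequence, $\mathcal R_n(Q^r)\le V(r)\log n+C$ for $n\ge t_0$, where $C$ depends on the sequence only through $t_0$ and its bound.*

**Proof:** Put $\xi_t=q_{m_{t-1}}(x_t)/s_t$, $e_t=S_t-\log(1+\xi_t)$ and $y_t=|z_t|^2/t$. We first show that

$$
c\min(y_t^2,y_t)-Ct^{-2}\le e_t\le C\min(y_t^2,y_t)+Ct^{-2}.\tag{8}
$$

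Both $\xi_t$ and $S_t$ lie between constant multiples of $y_t$. If $y_t$ exceeds a large enough constant, then $S_t/2\le e_t\le S_t$ and (8) follows. Otherwise $\xi_t-\log(1+\xi_t)$ lies between constant multiples of $y_t^2$. By (3) and $s_t=t+O(1)$, for every $\varepsilon>0$,

$$
|S_t-\xi_t|\le C\,\frac{|z_t|^2+|z_t|^3}{t^2}\le\varepsilon y_t^2+C_\varepsilon t^{-2}.
$$

Taking $\varepsilon$ small proves (8). Since $z_t-x_t$ is bounded, summation gives

$$
c\,\Omega_n-C\le\sum_{t\le n}e_t\le C\,\Omega_n+C.\tag{9}
$$

Because $\max(q_m,A_m)\ge q_m$,

$$
-\log Q^r_t(x_t)\le-\log P_{m_{t-1}}(x_t)-\log(1+\xi_t)+V(m_{t-1},r)/s_t.
$$

Proposition 5 and (9) now yield (7). On an admissible sequence $\Omega_n$ is bounded. Also $m_t$ is within $O(1/t)$ of $\Theta_0$, so $V(m_{t-1},r)\le V(r)+O(1/t)$ by Lemma 6(c). ■

## 4 No Strategy at the Same Distance does Better

Call $P$ a *bounded source* if its support is bounded and lies in no hyperplane, and $dP/dh$ exists and is bounded. Its mean then lies in $\Theta$. Its tilts $P^\theta(dx)\propto e^{\theta\cdot x}P(dx)$, for $\theta\in\mathbb R^k$, are again bounded sources.

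We will show that, against such a source, a unit of distance from the model saves at most about $\chi(P)$ in loss. The difficulty is that a prediction may be close to *any* element of $\mathcal M$, including one far from the leader. The next two lemmas handle this for a single round. The first is for sources near the model, and the second is for predictions near the model.

**Lemma 10** *For every compact $K\subset\Theta$ there is $\chi_K>0$ such that, if $P$ has mean $m\in K$ and $\chi(P)\le\chi_K$, then every density $F$ satisfies*

$$
E_P\sqrt{F/P_m}\le1+\tfrac12\chi(P)\,d(F,\mathcal M).
$$

**Proof:** All norms are in $L^2(P_m)$. For $\nu\in\Theta$, let $\rho=\sqrt{P_\nu/P_m}$, $\eta=\eta(m)$ and $\Delta=\eta(\nu)-\eta$. We claim that, for all $m\in K$ and $\nu\in\Theta$,

$$
\|\rho^\perp\|\le C_K\|\rho-1\|^2.\tag{10}
$$

For $|\Delta|\le\delta$ with $\delta$ small, (2) gives $\|\rho^\perp\|\le C|\Delta|^2$ and $\|\rho-1\|\ge c|\Delta|$. By convexity of $\psi$, the quantity

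$$
\log E_m\rho=\psi(\eta+\Delta/2)-\tfrac12\psi(\eta)-\tfrac12\psi(\eta+\Delta)
$$

decreases as $\Delta$ moves out along a ray. So $\|\rho-1\|^2=2-2E_m\rho\ge(c\delta)^2$ for $|\Delta|>\delta$, while $\|\rho^\perp\|\le1$. This proves (10).

Let $a=\sqrt{F/P_m}$ and $p=dP/dP_m$. In computing $d(F,\mathcal M)$ we need only consider those $\nu$ for which $\|a-\rho\|\le\|a-1\|$. For these, $\|\rho-1\|\le2\|a-1\|$, and

$$
\begin{aligned}
E_Pa&=E_ma+E_m[(p-1)(a-\rho)]+E_m[(p-1)\rho^\perp]\\
&\le1-\tfrac12\|a-1\|^2+\chi(P)\|a-\rho\|+4C_K\chi(P)\|a-1\|^2.
\end{aligned}
$$

Set $\chi_K=1/(8C_K)$, note that $\|a-\rho\|=d(F,P_\nu)/2$, and take the infimum over $\nu$. ■

**Lemma 11** *For every bounded source $P$ and $\varepsilon>0$, there are a rational $\lambda\in(0,\frac12]$ and $\delta>0$ with the following property. If a distribution $P'\ll P$ has mean $m$ and $|dP'/dP-1|\le\delta$, and if $d(F,\mathcal M)\le\delta$, then*

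$$
E_{P'}(F/P_m)^\lambda\le1+\lambda(\chi(P)+\varepsilon)\,d(F,\mathcal M).
$$

**Proof:** Let $|x|\le B$ on the support of $P$. For all small $\delta$, the mean $m$ lies in a fixed compact subset of $\Theta$, we have $dP'/dP_m\le N$ for a fixed $N$, and the eigenvalues of $\operatorname{Cov}_{P'}X$ are at least a fixed $\sigma^2>0$. For a unit vector $v$, the centered variable $Z=v\cdot(X-m)$ then satisfies

$$
\sigma^2\le2B\,E_{P'}|Z|=4B\,E_{P'}Z_-\le8B^2P'(Z\le0).
$$

So $P'(Z\le0)\ge\beta:=\sigma^2/(8B^2)$.

For $\nu\in\Theta$, put $L=P_\nu/P_m$ and $\Delta=\eta(\nu)-\eta(m)$. We first find $\lambda$ and $c$, independent of $\nu$, $P'$ and small $\delta$, such that

$$
E_{P'}L^\lambda\le1-c\min(|\Delta|^2,1).\tag{11}
$$

The divergence $D(m\|\nu)$ is convex in $\Delta$ and at least $c|\Delta|^2$ near zero. It is therefore at least $c\min(|\Delta|^2,|\Delta|)$ everywhere. Use (1) on the half-space $\Delta\cdot(x-m)\le0$, and Hölder's inequality with $E_{P'}L\le N$ on its complement. For $\lambda_0\in(0,\frac12]$ this gives

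$$
E_{P'}L^{\lambda_0}\le e^{-\lambda_0D(m\|\nu)}+N^{\lambda_0}(1-\beta)^{1-\lambda_0}.
$$

Choose $\lambda_0$ so that the second term is below 1. Then choose $\Delta_0$ so that the sum is at most some $b<1$ for $|\Delta|>\Delta_0$. For these $\Delta$, Jensen's inequality gives $E_{P'}L^\lambda\le b^{\lambda/\lambda_0}$ whenever $\lambda\le\lambda_0$. For $|\Delta|\le\Delta_0$, (1) and Hoeffding's lemma give

$$
E_{P'}L^\lambda\le\exp\big(-c\lambda|\Delta|^2+\lambda^2B^2|\Delta|^2/2\big).
$$

A small rational $\lambda$ thus satisfies (11).

Now take any $\nu$ with $d(F,P_\nu)\le2\delta$. We distinguish two cases, using a threshold $\delta_1\in(0,1)$.

*Case $|\Delta|\le\delta_1$.* Let $u=\sqrt{F/P_\nu}-1$ and $f=L^\lambda\,dP'/dP_\nu$. Then $E_\nu u\le0$ and $\|u\|_\nu=d(F,P_\nu)/2$. From $(1+u)^{2\lambda}\le1+2\lambda u$ and (11),

$$
E_{P'}(F/P_m)^\lambda\le1+2\lambda E_\nu[fu]\le1+\lambda\|f-1\|_\nu\,d(F,P_\nu).
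$$

In $\|f-1\|_\nu^2=E_\nu f^2-2E_\nu f+1$, both integrals are over the bounded support of $P$, where the density ratios converge uniformly as $\delta,\delta_1\to0$. So $\|f-1\|_\nu\to\chi(P)$. Fix $\delta_1$ such that this norm is at most $\chi(P)+\varepsilon$ for all small $\delta$.

*Case $|\Delta|>\delta_1$.* Let $u=\sqrt{F/P_m}-\sqrt L$, so that $E_{P'}u^2\le N\delta^2$. Subadditivity of $x\mapsto x^{2\lambda}$ and Jensen's inequality give

$$
E_{P'}(F/P_m)^\lambda\le E_{P'}L^\lambda+E_{P'}|u|^{2\lambda}\le1-c\delta_1^2+(N\delta^2)^\lambda.
$$

This is at most 1 once $\delta$ is small.

In both cases the expectation is at most $1+\lambda(\chi(P)+\varepsilon)d(F,P_\nu)$. Take the infimum over $\nu$. ■

**Theorem 12** *Let $Q$ be any strategy, $P$ a bounded source, and $K\subset\Theta$ compact. For Lebesgue almost every $\theta$, the following holds almost surely when the outcomes are i.i.d. $P^\theta$. Suppose that either*

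*(i) $d_t\to0$ along the sequence, or*

*(ii) the mean of $P^\theta$ is interior to $K$ and $\chi(P^\theta)<\chi_K$.*

*Then, for every $\varepsilon>0$ and all large $n$,*

$$
\mathcal R_n(Q)\ge\big(\kappa(P^\theta)-\varepsilon\big)\log n-\big(\chi(P^\theta)+\varepsilon\big)\sum_{t=1}^nd_t.\tag{12}
$$

**Proof:** Let $|x|\le B$ on the support of $P$. Put $x_0=E_PX$ and $\psi_P(\theta)=\log E_Pe^{\theta\cdot X}$. Draw $\theta$ from the prior

$$
\pi(\theta)\propto\exp\big(n_0(\theta\cdot x_0-\psi_P(\theta))\big),
$$

and then draw $X_1,X_2,\ldots$ i.i.d. from $P^\theta$. Since $x_0$ is interior to the convex hull of the support, $\psi_P(\theta)-\theta\cdot x_0\ge c|\theta|-C$. We choose $n_0$ so large that $e^{2B|\theta|}$ is $\pi$-integrable, and define $m_t$ with these $x_0$ and $n_0$.

Let $\bar P_t$ be the law of $X_t$ given $X^{t-1}$. The posterior density is proportional to $\exp(\tau_{t-1}(\theta\cdot m_{t-1}-\psi_P(\theta)))$. Its gradient integrates to zero, so $\bar P_t$ has mean exactly $m_{t-1}$ (Diaconis & Ylvisaker, 1979).

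Further, $d\bar P_t/dP=E[f_\theta\mid X^{t-1}]$, where $f_\theta(x)=e^{\theta\cdot x-\psi_P(\theta)}$. On the ball of radius $B$, this function lies between $e^{-2B|\theta|}$ and $e^{2B|\theta|}$. By the strong law, $\theta$ is almost surely determined by the infinite sequence. Lévy's martingale convergence theorem holds for integrable variables in a separable Banach space, here the continuous functions on the ball. It follows that, almost surely,

$$
d\bar P_t/dP^\theta\to1\quad\text{uniformly}.\tag{13}
$$

Put $Y_t=Q_t(X_t)/P_{m_{t-1}}(X_t)$. For rational $\lambda\in(0,\frac12]$, let $G_t=\max(1,E[Y_t^\lambda\mid X^{t-1}])$. This is finite because $d\bar P_t/dP_{m_{t-1}}$ is bounded. The product $\prod_{t\le n}Y_t^\lambda/G_t$ is a nonnegative supermartingale, so it is almost surely bounded. Thus almost surely, for all these $\lambda$ at once,

$$
\lambda\sum_{t\le n}\log Y_t\le\sum_{t\le n}(G_t-1)+O(1).\tag{14}
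$$

Fix a realization satisfying (13) and (14). Under (i), apply Lemma 11 to the source $P^\theta$ with $P'=\bar P_t$. Under (ii), apply Lemma 10 to $\bar P_t$, noting that $\chi(\bar P_t)\to\chi(P^\theta)$. Either way, some rational $\lambda$ satisfies $G_t-1\le\lambda(\chi(P^\theta)+\varepsilon)d_t$ for all large $t$. Hence

$$
\mathcal R_n(Q)=\mathcal R_n(\mathrm{ML})-\sum_{t\le n}\log Y_t\ge\mathcal R_n(\mathrm{ML})-(\chi(P^\theta)+\varepsilon)\sum_{t\le n}d_t-O(1).
$$

Almost surely $m_t$ and $\hat\mu_t$ converge to the mean of $P^\theta$. Proposition 5, applied to a neighborhood of that mean, gives $\mathcal R_n(\mathrm{ML})=\sum_{t\le n}q_{m_{t-1}}(X_t)/\tau_t+O(1)$. By the strong law and summation by parts, this is $(\kappa(P^\theta)+o(1))\log n$.

The assertion therefore holds almost surely under the joint law. Since $\pi$ is positive everywhere, Fubini's theorem completes the proof. ■

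To apply the theorem we need an approximation. Suppose $P$ has mean $\mu\in\Theta_0$ and $p=dP/dP_\mu\le C(1+|x|^2)$. Let $P_j$ have $P_\mu$-density $p_j\propto(p+1/j)\mathbf 1_{\{|x|\le j\}}$. For large $j$ this is a bounded source. By dominated convergence, its mean $\mu_j$ tends to $\mu$ and $\kappa(P_j)\to\kappa(P)$. Also

$$
1+\chi(P_j)^2=E_\mu\big[p_j^2\,P_\mu/P_{\mu_j}\big]\to1+\chi(P)^2,
$$

since for any $\delta>0$ the integrand is eventually dominated by $C(1+|x|^4)e^{\delta|x|}$. The mean, $\kappa$ and $\chi$ of $P_j^\theta$ are continuous in $\theta$. We conclude:

$(*)$ For any strategy $Q$, there are bounded sources satisfying the conclusion of Theorem 12 whose mean, $\kappa$ and $\chi$ are arbitrarily close to those of $P$.

Once the mean is in $\Theta_0$, almost every sequence from such a source is admissible.

**Theorem 13 (Exact trade-off)** *For every $r>0$,*

$$
\min_{Q\ r\text{-close}}\ \ \sup_{x_1,x_2,\ldots\ \text{admissible}}\ \ \limsup_{n\to\infty}\frac{\mathcal R_n(Q)}{\log n}=V(r).
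$$

*The same holds with $\liminf$ in place of $\limsup$, and the floored ML strategy attains the minimum. The value is $k/2$ if and only if $r\ge\gamma_0$.*

**Proof:** The upper bound is Theorem 9. For the lower bound, take $\mu\in\Theta_0$ and a maximizer $P$ from Lemma 6(a). An $r$-close strategy satisfies (i), and $\sum_{t\le n}d_t\le r(1+\log n)$. By $(*)$ and (12), for every $\varepsilon>0$ some admissible sequence has

$$
\liminf_{n\to\infty}\frac{\mathcal R_n(Q)}{\log n}\ge\kappa(P)-r\chi(P)-\varepsilon=V(\mu,r)-\varepsilon.
$$

The last assertion is Lemma 6(b). ■

By Lemma 7, the flattened leader satisfies $d_t\le\gamma(m_{t-1})/t+O(t^{-2})$ on admissible sequences. Its accumulated distance is therefore at most $(\gamma_0+o(1))\log n$. The next theorem shows that this is optimal, with no restriction on the individual distances $d_t$.

**Theorem 14 (The flattened leader is extremal)** *Let $Q$ be any strategy with $\mathcal R_n(Q)\le(k/2+o(1))\log n$ on every admissible sequence. For every $\mu\in\Theta_0$ and $\varepsilon>0$, there is an admissible sequence whose ML estimates converge to a point within $\varepsilon$ of $\mu$ and on which*

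$$
\liminf_{n\to\infty}\frac1{\log n}\sum_{t=1}^nd_t\ge\gamma(\mu)-\varepsilon.
$$

**Proof:** We may assume $\gamma=\gamma(\mu)>0$. Let $K$ be the closure of $\Theta_0$. Choose $\alpha>0$ so small that $p=1+\alpha q_\mu^\perp\ge0$ and $\alpha\gamma<\chi_K$. The distribution with $P_\mu$-density $p$ has mean $\mu$, and it has $\kappa=k/2+\alpha\gamma^2$ and $\chi=\alpha\gamma$.

By $(*)$ and case (ii) of Theorem 12, for every small $\varepsilon'>0$ there is an admissible sequence, with limiting mean within $\varepsilon'$ of $\mu$, on which eventually

$$
(k/2+\varepsilon')\log n\ge\mathcal R_n(Q)\ge(k/2+\alpha\gamma^2-\varepsilon')\log n-(\alpha\gamma+\varepsilon')\sum_{t\le n}d_t.
$$

The lower limit is thus at least $(\alpha\gamma^2-2\varepsilon')/(\alpha\gamma+\varepsilon')$, which tends to $\gamma$ as $\varepsilon'\to0$. ■

## 5 Examples: the Binomial and Normal Models

For $k=1$, the critical distance can be read off from the variance function $v(\mu)$. With $Z=(X-\mu)/\sqrt v$, we have $4\gamma^2=EZ^4-1-(EZ^3)^2$. The third and fourth cumulants of $X$ are $vv'$ and $v(v'^2+vv'')$, so

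$$
\gamma(\mu)=\tfrac12\sqrt{2+v''(\mu)}.
$$

This is $0$ for the Bernoulli model, $1/\sqrt2$ for the Poisson and normal location models, and $1$ for the geometric and exponential models.

**The binomial model with two trials** Let $Z_1,Z_2$ be the standardized trials. Since $Z_1^2+Z_2^2$ is affine in $X$, we have $q_\mu^\perp=Z_1Z_2/2$. Every distribution with mean $\mu$ has $P_\mu$-density $1+\alpha Z_1Z_2$ for some $\alpha$, and then $\kappa=(1+\alpha)/2$ and $\chi=|\alpha|$. The product $Z_1Z_2$ equals $-1$ at $X=1$ and is positive elsewhere, so the largest allowed $\alpha$ is 1. Lemma 6 gives

$$
V(r)=\max\{1-r,\ \tfrac12\}.
$$

**The normal location model** For $N(\mu,\mathrm{Id}_k)$, the variable $W=q_\mu(X)$ is half a chi-square variable with $k$ degrees of freedom. Hence $\gamma=\sqrt{k/2}$. By symmetry, every constant $A=a\ge0$ satisfies the first-order condition in Lemma 6, with $w=E(W-a)_+$. The trade-off curve is therefore

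$$
r=\sqrt{\operatorname{Var}\max(W,a)},\qquad V(r)=E\max(W,a),\qquad a\ge0.
$$

As $a\to\infty$ we have $r=e^{-a/2+o(a)}$, so $V(r)\sim2\log(1/r)$ as $r\to0$.

Compare this with shrinking the flattening, that is, using $\alpha q_m$ in place of $q_m$ for some $\alpha\in[0,1)$ and renormalizing. On a sequence alternating between two opposite points of norm $B$, Proposition 5 gives the coefficient $(1-\alpha)B^2/2+\alpha k/2$. This is unbounded in $B$.

In high dimension, almost all of the distance is spent on the last part of the regret. Take $a=(1+\varepsilon)k/2$, and use $u_+^2\le e^{\zeta u}/\zeta^2$ with $\zeta=\varepsilon/(1+\varepsilon)$. This gives

$$
\|(W-a)_+\|_\mu\le r_k:=(1+1/\varepsilon)\exp\Big(-\frac k4\big(\varepsilon-\log(1+\varepsilon)\big)\Big),
$$

so $V(r_k)\le(1+\varepsilon)k/2+r_k$. An exponentially small $r$ thus suffices to come within a fixed factor of $k/2$, while reaching $k/2$ requires $r\ge\sqrt{k/2}$.

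## 6 Almost Sure Optimality needs Exactly Two Moments

Kotłowski et al. (2010) assume bounded outcomes in their Theorem 11 and four moments in their Theorem 14. The two-sided estimate (9) replaces each assumption by a necessary and sufficient condition.

**Lemma 15** *On every $\Theta_0$-sequence, for $n\ge t_0$,*

$$
c\,\Omega_n-C\le\mathcal R_n(\mathrm{FML})-\frac k2\log n\le C\,\Omega_n+C.
$$

*In particular, the regret is $(k/2)\log n+O(1)$ if and only if $\Omega_n$ is bounded.*

**Proof:** The proof of (9) applies with $s_t=\tau_{t-1}$. By Definition 2 and Proposition 5,

$$
\mathcal R_n(\mathrm{FML})=\sum_{t\le n}e_t+\sum_{t\le n}\log\Big(1+\frac k{2\tau_{t-1}}\Big)+O(1),
$$

and the second sum is $(k/2)\log n+O(1)$. ■

For example, take the one-dimensional normal location model and $x_t=(-1)^tt^a$ with $0\le a<1$. The regret is $\frac12\log n+O(1)$ exactly when $a<1/4$.

**Theorem 16** *Let $X_1,X_2,\ldots$ be i.i.d. in $\mathcal X$ with finite mean $\mu^*\in\Theta$.*

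*(a) If $E|X_1|^2<\infty$, then almost surely $\mathcal R_n(\mathrm{FML})=(k/2)\log n+O(1)$, and $\mathcal R_n(Q^r)\le V(\mu^*,r)\log n+O(1)$ for every $r>0$.*

*(b) If $E|X_1|^2=\infty$, then almost surely $\mathcal R_n(\mathrm{FML})-(k/2)\log n\to\infty$.*

**Proof:** By the strong law, the outcomes almost surely form a $\Theta_0$-sequence for a small ball $\Theta_0$ around $\mu^*$. Put $U_t=|X_t|^2$. By the two Borel–Cantelli lemmas, the event $U_t>t$ occurs finitely often in case (a) and infinitely often in case (b). Each occurrence adds at least 1 to $\Omega_n$, so Lemma 15 proves (b).

In case (a), the inequality $\sum_{t\ge u}t^{-2}\le2/u$ gives

$$
\sum_{t\ge1}t^{-2}E\big[U_t^2\mathbf 1_{\{U_t\le t\}}\big]\le2EU_1<\infty.
$$

So $\Omega_n$ is almost surely bounded, and Lemma 15 gives the first claim. Moreover $E|m_t-\mu^*|=O(t^{-1/2})$, so $\sum_t|m_{t-1}-\mu^*|/t$ is almost surely finite. The second claim follows from (7) and Lemma 6(c). ■

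## 7 Conclusion

For regular exponential families and admissible sequences, the best regret coefficient at distance $r/t$ from the model is $V(r)$, and an affine floor under the quadratic flattening factor attains it (Theorem 13). If the coefficient $k/2$ is required, the original flattened leader already has the least worst-case accumulated distance, to leading order (Theorem 14). Its almost sure guarantee extends from four moments to two, and no further (Theorem 16).

The lower bounds of Section 4 identify the coefficient of $\log n$ but not the lower-order terms, and their constants are specific to the Hellinger distance. The trade-off for sequences whose ML estimates approach the boundary of the parameter space remains open.
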